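# A Count Sketch Can Cancel the Benefit of Oblique Projection in the Maximal Weighted Residual Kaczmarz Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Oblique projection protects the maximal weighted residual Kaczmarz method against nearly parallel rows. We ask whether this protection survives the count sketch in the CS-MWRKO method of Zhang, Li and Zhang. We study their $m\times n$ test matrices with independent entries uniform in $[c,1]$. We assume that $m$ is polynomial in $n$, that the sketch has $d\ge C_0n$ rows for a large constant $C_0$, and that $m/d\ge\ln^2n$. All results hold with probability tending to one.

Without a sketch, $O(n)$ iterations halve the error for every $c$. The same holds with a sketch if $d$ exceeds $d_*=(2\pi mn^2)^{1/3}$ by a fixed factor. If $d$ is a fixed fraction of $d_*$ and $\delta\asymp(1-c)\sqrt{m/d}$ is small, the worst-case count is $n\min\{n,\delta^{-2}\}$, up to logarithms of $n$ and $1/\delta$. The oblique step then gains at most logarithmic factors until $\delta$ falls to $n^{-1/2}$. The sketch can multiply the iteration count by nearly $n$ while preserving all singular values up to a factor $1+o(1)$. On these matrices, discarding certain rows of the sketch restores the $O(n)$ bound.

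## Keywords

Count Sketch, Oblique Projection, Kaczmarz Method, Coherent Rows, Lower Bound

## 1. Introduction

Let

$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad m\gg n, \tag{1.1}$$

be a consistent system of full column rank, with solution $x^*$. The Kaczmarz method projects onto one equation at a time. The equation may be drawn at random [2], or chosen as the most distant one, which gives the maximal weighted residual Kaczmarz (MWRK) method [3] [4].

Both choices are slow when the rows are nearly parallel. Needell and Ward [5] addressed this by projecting onto two equations at once. Wang, Li, Bao and Liu [6] combined the greedy rule with an oblique step that keeps the preceding equation satisfied. Their estimate for the resulting MWRKO method improves the MWRK rate by a factor $1/\Delta$, where $\Delta$ is the largest squared sine of an angle between two rows.

Sketching reduces the cost of an iteration. Zhang and Li [7] applied MWRK to $SAx=Sb$, where $S$ is a count sketch (CS-MWRK). Zhang, Li and Zhang [1] did the same with MWRKO (CS-MWRKO), and recommended this especially for correlated rows. They tested it on matrices with entries in $[c,1]$. In their Table 2, the iteration count of MWRKO hardly depends on $c$, whereas that of CS-MWRKO grows with $c$. Rebrova and Needell [8] observed on similar matrices that Gaussian sketches help the greedy method with orthogonal steps.

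This suggests a question: **does the oblique step still remove the effect of nearly parallel rows after the system has been sketched?** The existing estimates cannot decide it. If the signs in a single bucket sum to zero, the common direction cancels in that row, and $\Delta$ becomes almost $1$. We know of no earlier lower bound for CS-MWRKO, and of no earlier upper bound that retains a large oblique gain when $\Delta\approx1$.

We prove both for the test matrices of [1]. The oblique step makes a large gain only when two nearly parallel rows are selected consecutively. Such a step disturbs the equations in which the common direction has cancelled, and the greedy rule must repair those equations first. Our lower bound measures the cost of these repairs, and our upper bound shows that they always end.

Section 2 contains the results and their proofs. Section 3 works out three examples, and Section 4 concludes.

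We use the following notation. The Euclidean norm is $\|\cdot\|$, and $P_Z$ is the orthogonal projector onto a subspace $Z$. A count sketch multiplies each row by an independent random sign and adds it to one of $d$ buckets, chosen uniformly and independently. For a given method, $T$ is the largest number of iterations needed to halve $\|x-x^*\|$, over all starting vectors and ways of breaking ties. The letter $C$ denotes positive constants that may change from line to line. They depend only on the parameters $K$ and $\varepsilon$ introduced below.

## 2. The Iteration Count of the CS-MWRKO Method

Algorithm 1 is the MWRKO method in geometric form. MWRK omits the preceding equation in line 4. The sketched methods apply these iterations to $SAx=Sb$.

**Algorithm 1.** The MWRKO method

1. Input a consistent system and $x^0$. Scale the rows to unit length.
2. For $t=1,2,\dots$ do
3. Select an equation with the largest absolute residual at $x^{t-1}$.
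4. Let $x^t$ be the orthogonal projection of $x^{t-1}$ onto the common solutions of this equation and, if $t\ge2$, the equation selected at step $t-1$.
5. End.

Put $e_t=x^t-x^*$, and let $r(x)$ be the maximum of $|\langle\nu,x\rangle|$ over the unit rows $\nu$. Let $\nu_t$ be the selected row, signed so that $r_t:=\langle\nu_t,e_{t-1}\rangle=r(e_{t-1})$. Put $\gamma_t=\langle\nu_t,\nu_{t-1}\rangle$, with $\gamma_t=0$ for an orthogonal step. The step $D_t=e_{t-1}-e_t$ and its length $\ell_t$ satisfy

$$D_t=\frac{r_t(\nu_t-\gamma_t\nu_{t-1})}{1-\gamma_t^2},\qquad \ell_t=\frac{r_t}{\sqrt{1-\gamma_t^2}},\qquad \|e_t\|^2=\|e_{t-1}\|^2-\ell_t^2. \tag{2.1}$$

We begin with three deterministic lemmas. In them, $u$ is a unit vector, and $\mu>0$ satisfies $r(x)\ge\mu\|x\|$ for all $x$. The first is essentially the estimate of [6].

**Lemma 2.1.** Both MWRK and MWRKO satisfy $T\le3\mu^{-2}+1$. If every unit row is within distance $a$ of $\pm u$, then MWRKO satisfies $T\le12a^2\mu^{-2}+2$.

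**Proof.** Let $\|e_0\|=1$. While $\|e_{t-1}\|>1/2$, we have $\ell_t\ge r_t\ge\mu/2$. In the second case $\sqrt{1-\gamma_t^2}\le2a$ for $t\ge2$, so $\ell_t\ge\mu/(4a)$. The squared lengths before the last step sum to less than $3/4$. ∎

Now suppose that the unit rows are of two kinds: a nonempty family of *bundle rows* $p_j$ and a family of *stray rows* $b_l$. Assume that, for some $H\ge1$:

- **(H1)** $\|p_j-u\|\le a$ and $|\langle p_j,b_l\rangle|\le1/4$ for all $j,l$.
- **(H2)** For any numbers $y_0,y_l\in[-1,1]$, there is $z$ with $\|z\|\le H$, $\langle u,z\rangle=y_0$ and $\langle b_l,z\rangle=y_l$ for all $l$.
- **(H3)** $aH\le10^{-4}$.

A step $t\ge2$ of MWRKO is a *jump* if $\nu_{t-1}$ and $\nu_t$ are both bundle rows, up to sign.

Between jumps, the bundle behaves like a pair of inconsistent parallel equations. We therefore measure the distance to an auxiliary point, as is customary for inconsistent systems [9].

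**Lemma 2.2.** Assume (H1)–(H3), and put $N_1=\lceil200H^2\rceil$. Suppose that an iterate other than the initial one has maximal residual $\rho$, and that the next $N_1$ steps contain no jump. Then one of the resulting iterates has maximal residual at most $\rho/2$.

**Proof.** Number the given error as $e_0$, and suppose that $r_t>\rho/2$ for $1\le t\le N_1$. Write

$$\langle p_j,e_0\rangle=y+v_j,\qquad \max_jv_j=-\min_jv_j=\omega.$$

Then $|y|,\omega\le\rho$. By (H2), there is $z_0$ with $\|z_0\|\le H\rho$, $\langle u,z_0\rangle=y$ and $\langle b_l,z_0\rangle=\langle b_l,e_0\rangle$. Put $\bar e=e_0-z_0$, $z_t=e_t-\bar e$ and $\xi=\rho/400$. Then

$$\langle b_l,\bar e\rangle=0,\qquad M:=\max_j|\langle p_j,\bar e\rangle|\le\omega+\xi.$$

Since $e_t\perp D_t$, formula (2.1) gives

$$\|z_t\|^2-\|z_{t-1}\|^2=-\frac{r_t}{1-\gamma_t^2}\Big(r_t-2\langle\bar e,\nu_t\rangle+2\gamma_t\langle\bar e,\nu_{t-1}\rangle\Big). \tag{2.2}$$

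For two stray rows, this is at most $-r_t^2$. For a stray row and a bundle row, it is at most $\frac{16}{15}M^2\le2\rho^2$. Hence $\|z_t\|^2\le(H^2+2N_1)\rho^2$, and so $\|e_t-e_0\|\le22H\rho$. With $y_t=y+\langle u,e_t-e_0\rangle$, conditions (H1) and (H3) give

$$|\langle p_j,e_t\rangle-v_j-y_t|\le\xi,\qquad r_{t+1}\ge\omega+|y_t|-\xi. \tag{2.3}$$

Suppose that step $t$ selects $p_j$, where $1\le t<N_1$. The greedy rule and (2.3) imply $|v_j|\ge\omega-2\xi$. After the step $\langle p_j,e_t\rangle=0$, so $|y_t|\ge\omega-3\xi$. Therefore

$$r_{t+1}\ge2\omega-4\xi,\qquad M\le\tfrac12r_{t+1}+3\xi\le0.515\,r_{t+1}.$$

Both $\nu_{t-1}$ and $\nu_{t+1}$ are stray rows. Using $2r_tM\le r_t^2/2+2M^2$ in (2.2), we obtain

$$\|z_{t+1}\|^2-\|z_{t-1}\|^2\le-\tfrac12r_t^2+\tfrac{32}{15}M^2-r_{t+1}\big(r_{t+1}-\tfrac12M\big)\le-\tfrac12r_t^2-0.17\,r_{t+1}^2.$$

Apart from possibly the first and the last, every step belongs to such a pair or involves two stray rows. Consequently

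$$0\le\|z_{N_1}\|^2\le\Big(H^2+4-\frac{N_1-2}{24}\Big)\rho^2<0,$$

a contradiction. ∎

**Lemma 2.3.** Under (H1)–(H3), MWRKO satisfies

$$T\le C(1+a^2\mu^{-2})H^2\ln(4/\mu).$$

**Proof.** Let $\|e_0\|=1$. Until the error is halved, the maximal residual lies in $[\mu/2,1]$. By Lemma 2.2, every run without a jump has length at most $CH^2\ln(4/\mu)$. Each jump has length at least $\mu/(4a)$, so there are at most $12a^2\mu^{-2}+1$ jumps. ∎

We turn to the test matrices. If the entries of $A$ are independent and uniform in $[c,1]$, with $0\le c<1$, then a scalar multiple of $A$ equals

$$\mathbf 1u^{\mathrm T}+\eta E,\qquad u=n^{-1/2}(1,\dots,1)^{\mathrm T},\qquad \eta=\frac{1-c}{\sqrt3\,(1+c)}.$$

The entries of $E$ are independent, centered and uniform, with variance $1/n$. We use the same $E$ for all $c$. Put

$$\lambda=\frac md,\qquad \delta=\eta\sqrt\lambda,\qquad \beta=\frac{d}{\sqrt{2\pi\lambda}},\qquad \varphi=\frac\beta n=\Big(\frac d{d_*}\Big)^{3/2},\qquad \kappa=\sqrt{\frac{\ln n}n}.$$

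The sketched rows are

$$Y_j=s_ju+\delta g_j,\qquad 1\le j\le d.$$

Here $s_j$ is the sum of the signs in bucket $j$, and $\sqrt\lambda\,g_j$ is the signed sum of its rows of $E$. Call the bucket *balanced* if $s_j=0$, and let $B$ be the set of balanced buckets. Define

$$b_l=g_l/\|g_l\|\quad(l\in B),\qquad Z=\operatorname{span}\{u,g_l:l\in B\},\qquad Z_0=Z\cap u^\perp.$$

Fix $K>1$ and $0<\varepsilon<1$. From now on, $n\to\infty$ and

$$d\ge C_0n,\qquad d\ln^2n\le m\le n^K, \tag{2.4}$$

where $C_0$ is a sufficiently large absolute constant.

**Lemma 2.4.** With probability $1-o(1)$, the following hold for all $c$.

**(a)** For all $j\ne k$, we have $0.9\le\|g_j\|\le1.1$ and $|\langle g_j,u\rangle|,|\langle g_j,g_k\rangle|\le C\kappa$. If $\beta\ge\ln^2n$, then $|B|=(1+o(1))\beta$.

**(b)** One can take $\mu=\eta/(C\sqrt n)$ for $A$, and also for the sketched rows with $|s_j|\ge\sqrt\lambda$. If $\beta\ge(1+\varepsilon)n$, one can take $\mu=1/(C\sqrt n)$ for $SA$.

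If $\ln^2n\le\beta\le(1-\varepsilon)n$, the following hold as well.

**(c)** For $\delta\le1$, one can take $\mu=\varphi\delta/(C\sqrt n)$ for $SA$.

**(d)** $\|y_0u+\sum_{l\in B}y_lb_l\|\ge\|y\|/C$ for every $y\in\mathbb R^{|B|+1}$.

**(e)** There is an integer $N\ge2$, with $\beta/(C\ln n)\le N\le\beta/\ln n$, that has the following property. If $J\subset[d]\setminus B$ and $L\subset B$ each have at most $N+1$ elements, then

$$x=\alpha_0u+\sum_{j\in J\cup L}\alpha_jg_j\quad\Longrightarrow\quad\|\alpha_J\|\le4\varphi^{-1/2}\|P_{Z_0}x\|.$$

**(f)** There is a unit vector $w\perp Z$ with $|\langle g_j,w\rangle|\le C\kappa$ for all $j$.

**Proof.** We use three standard facts. In the first two, the entries are independent, centered and uniformly subgaussian, with unit variance.

- With probability at least $1-2e^{-n}$, an $M\times n$ matrix $G$ satisfies $\sqrt M-C\sqrt n\le\|Gx\|\le\sqrt M+C\sqrt n$ for all unit $x$ ([10], Theorem 4.6.1).
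- For a vector $X$ and an orthogonal projector $P$ of rank $k$, we have $\mathbb P\big(|\|PX\|-\sqrt k|>t\big)\le2e^{-t^2/C}$ ([11], Theorem 2.1).
- A linear combination of independent uniform variables, with variance $\sigma^2>0$, has density at most $1/\sigma$ [12].

*Bucket counts.* By Chernoff's inequality, all bucket sizes $\lambda_j$ are $(1+o(1))\lambda$. Moreover,

$$\mathbb E(-1)^{\lambda_j}=(1-2/d)^m,\qquad \mathbb E(-1)^{\lambda_j+\lambda_k}=(1-4/d)^m\quad(j\ne k),$$

and both tend to zero. By Chebyshev's inequality, $(1/2+o(1))d$ buckets have even size.

Given the bucket assignment, the $s_j$ are independent. A bucket of even size is balanced with probability $(1+o(1))\sqrt{2/(\pi\lambda)}$. Chebyshev's inequality gives the assertion about $|B|$.

Binomial estimates also give

$$\mathbb P\big(\sqrt\lambda\le|s_j|\le2\sqrt\lambda\big)\ge\tfrac15,\qquad \mathbb P\big(1\le|s_j|\le R\big)\ge c_1\min\{1,R/\sqrt\lambda\}\quad(R\ge2),$$

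with an absolute $c_1>0$. Fix a large absolute integer $C_1$, and then take $C_0$ large enough. At least $C_1n$ buckets satisfy $\sqrt\lambda\le|s_j|\le2\sqrt\lambda$. When $\varphi\le1$, at least $C_1n$ buckets also satisfy $1\le|s_j|\le C/\varphi$.

Now condition on $S$. The $g_j$ are independent. Each has independent subgaussian coordinates of variance $(1+o(1))/n$. Concentration and a union bound prove the rest of (a).

*Residual bounds.* Fix a set $I$ of $C_1n$ unbalanced buckets, and let $G_I$ have rows $g_j$, $j\in I$. With probability $1-o(1)$, we have $\sigma_{\min}(G_I)\ge3$ and $\|G_I^{\mathrm T}s_I\|\le2\|s_I\|$. Projection onto $s_I^\perp$ gives

$$\big\|s_I\langle u,x\rangle+\delta G_Ix\big\|\ge\delta\|x\|\quad\text{for all }x,\delta.$$

Thus $|\langle Y_j,x\rangle|\ge\delta\|x\|/\sqrt{C_1n}$ for some $j\in I$. Apply this to the two collections of buckets just found, and divide by $\|Y_j\|\le|s_j|+1.1\delta$. This proves (c) and the assertion in (b) about rows with $|s_j|\ge\sqrt\lambda$. The same argument with $s_j=1$ and $\delta=\eta$ applies to $A$.

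*Linear independence.* Let $G$ have rows $g_l$, $l\in B$. In the range of (d), we have $\|G\|\le C$. Consider a unit vector $(y_0,y)$. If $\|y\|$ is below a small constant, then $\|y_0u+G^{\mathrm T}y\|\ge1/2$. Otherwise the density bound gives

$$\mathbb P\big(\|y_0u+G^{\mathrm T}y\|\le t\big)\le(Ct)^n.$$

A net of mesh $t/C$ has at most $(C/t)^{|B|+1}$ points, and $|B|+1\le(1-\varepsilon/2)n$. A sufficiently small constant $t$ proves (d).

If $\beta\ge(1+\varepsilon)n$, take $M=\lceil(1+\varepsilon/2)n\rceil$ balanced rows. For their matrix $G$, the same argument uses $\mathbb P(\|Gx\|\le t)\le(Ct)^M$ and a net of size $(C/t)^n$. It gives $\sigma_{\min}(G)\ge1/C$, which completes (b).

*Sparse combinations.* We follow the usual net argument for restricted isometries [13]. Condition on the balanced rows, and let $P$ project onto

$$Z\cap\operatorname{span}\{u,g_l:l\in L\}^\perp\subset Z_0.$$

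Its rank is $|B|-|L|=(1+o(1))\beta$. For a fixed unit vector $\alpha_J$, the norm of $P\sum_J\alpha_jg_j$ lies in $[\sqrt\varphi/2,2\sqrt\varphi]$, except with probability $2e^{-\beta/C}$.

Take a $1/10$-net for $\alpha_J$ and a union bound over $J$ and $L$. There are at most $e^{CN\ln n}$ choices, so $N$ may be a small constant multiple of $\beta/\ln n$. Passing from the net to the sphere gives the lower bound $\sqrt\varphi/4$. Since $Px=P\sum_J\alpha_jg_j$, this proves (e).

Finally, choose a unit vector $w\perp Z$ using only the balanced rows. The other $g_j$ are independent of $w$, so a union bound proves (f). ∎

We can now state the main result.

**Theorem 2.5.** Let $A$ have independent entries uniform in $[c,1]$, and assume (2.4). With probability $1-o(1)$, the following hold simultaneously for all $0\le c<1$.

**(i)** $T_{\rm MWRKO}\le Cn$. The same bound holds for MWRKO applied to the sketched equations with $|s_j|\ge\sqrt\lambda$.

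**(ii)** If $\beta\ge(1+\varepsilon)n$, then $T_{\rm CS\text{-}MWRK}\le Cn$ and $T_{\rm CS\text{-}MWRKO}\le Cn$.

**(iii)** If $\ln^2n\le\beta\le(1-\varepsilon)n$ and $\delta\le1/20$, then

$$\frac{n}{C\delta^2\ln n}\le T_{\rm CS\text{-}MWRK}\le\frac{Cn}{\varphi^2\delta^2}, \tag{2.5}$$

$$\frac{\beta\min\{n,\varphi^2\delta^{-2}\}}{C\ln^3n}\le T_{\rm CS\text{-}MWRKO}\le\frac{Cn}{\varphi^2}\min\Big\{\beta\ln\frac n\delta,\ \delta^{-2}\Big\}. \tag{2.6}$$

**Proof.** We work on the event of Lemma 2.4, with $n$ large.

In both systems in (i), every unit row is within $C\eta$ of $\pm u$. Thus (i) and (ii) follow from Lemmas 2.1 and 2.4(b).

*Upper bounds in (iii).* Lemmas 2.1 and 2.4(c) give $T\le Cn/(\varphi\delta)^2$ for both methods.

Take the $b_l$ as stray rows, and the rows $p_j=\operatorname{sign}(s_j)Y_j/\|Y_j\|$, $j\notin B$, as bundle rows. By Lemma 2.4(a), condition (H1) holds with $a=4\delta$. By Lemma 2.4(d), condition (H2) holds with $H=C\sqrt\beta$.

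If (H3) holds, Lemma 2.3 gives $T\le Cn\varphi^{-2}\beta\ln(n/\delta)$ for CS-MWRKO. If it fails, then $\delta^{-2}\le C\beta$, and the first bound already implies this estimate.

*Lower bounds in (iii).* Start from $e_0=w$, and let $\tau\le T$ be the first time at which $\|e_\tau\|\le1/2$. Then

$$\sum_{t\le\tau}\langle D_t,w\rangle\ge\tfrac12,\qquad \sum_{t\le\tau}\ell_t^2\le1. \tag{2.7}$$

Expand $D_t$ in $u$ and the at most two vectors $g_j$ used at that step. Let $\alpha^t$ be the vector of coefficients of the unbalanced $g_j$. We claim that

$$\|\alpha^t\|_1\le\begin{cases}C\ell_t&\text{for a jump},\\ C\delta\ell_t&\text{for any other step},\end{cases}\qquad |\langle D_t,w\rangle|\le C\kappa\|\alpha^t\|_1. \tag{2.8}$$

For a jump, the first estimate holds because $u,g_j,g_k$ are nearly orthonormal. Any other step involves at most one bundle row, whose coefficient is at most $2\ell_t$ by (2.1) and (H1). The coefficient of $g_j$ in $p_j$ is at most $2\delta$ in absolute value. The last estimate in (2.8) follows from Lemma 2.4(f).

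Every step of CS-MWRK satisfies the second case of (2.8). Hence $1/2\le C\delta\kappa\sqrt\tau$, which proves (2.5). For CS-MWRKO, the same reasoning gives the preliminary bound

$$\tau\ge n/(C\ln n). \tag{2.9}$$

To improve it, we use the greedy rule. At a jump, $\sqrt{1-\gamma_t^2}\le8\delta$. Together with Lemma 2.4(c), this gives

$$r_t\le8\delta\ell_t,\qquad \ell_t\ge\frac{\varphi}{C\sqrt n}\qquad(t\le\tau). \tag{2.10}$$

Let $\Lambda\ge1$ be a constant to be chosen. Call a jump *short* if $\ell_t\le\Lambda\kappa$, and *long* otherwise.

Consider the error $e$ immediately before a short jump. All its residuals are at most $8\Lambda\delta\kappa$. In particular, $|\langle u,e\rangle|\le C\delta$. The vectors $b_l-\langle b_l,u\rangle u$ span $Z_0$, and their matrix has smallest singular value at least $1/C$ by Lemma 2.4(d). Since $|\langle b_l,u\rangle|\le C\kappa$, it follows that

$$\|P_{Z_0}e\|\le C\Lambda\sqrt\beta\,\delta\kappa. \tag{2.11}$$

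Divide the steps into $W=\lceil\tau/N\rceil$ blocks of at most $N$ consecutive steps. In a block containing a short jump, let $t_1$ and $t_2$ be the first and last short jumps. Call the steps $t_1\le t<t_2$ the *interior* of the block, and put

$$\alpha=\sum_{t_1\le t<t_2}\alpha^t,\qquad \mathcal E=\sum_{t_1\le t<t_2}\ell_t^2.$$

The displacement $e_{t_1-1}-e_{t_2-1}$ is a combination of at most $N+1$ rows. Both endpoints satisfy (2.11). Lemma 2.4(e) therefore gives

$$\|\alpha\|\le C\Lambda\delta\sqrt{\ln n}.$$

By (2.10), the interior contains at most $Cn\mathcal E/\varphi^2$ jumps, and each uses two indices. We bound the coordinates of $\alpha$ at these indices by the Cauchy–Schwarz inequality. The remaining coordinates come only from steps that are not jumps, so (2.8) applies to them. This yields

$$\|\alpha\|_1\le\frac{C\sqrt{n\mathcal E}}{\varphi}\,\|\alpha\|+C\delta\sqrt{N\mathcal E}.$$

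Since $\kappa^2N\le1$, the interior contributes at most $C\Lambda\delta\varphi^{-1}\ln n\,\sqrt{\mathcal E}$ to the first sum in (2.7). The values of $\mathcal E$ sum to at most $1$ over the blocks. All interiors together thus contribute at most

$$C\Lambda\delta\varphi^{-1}\ln n\,\sqrt W.$$

The remaining steps are of three kinds.

- Steps that are not jumps contribute at most $C\delta\kappa\sqrt{NW}\le C\delta\sqrt W$.
- There is at most one remaining short jump per block. These contribute at most $C\Lambda\kappa^2W$.
- Long jumps satisfy $\ell_t\le\ell_t^2/(\Lambda\kappa)$. They contribute at most $C/\Lambda$.

Choose $\Lambda$ so that the last contribution is at most $1/4$. Then (2.7) implies

$$\frac14\le C\Big(\frac{\delta\ln n}{\varphi}\sqrt W+\frac{W\ln n}{n}\Big),\qquad\text{so}\qquad W\ge\frac{\min\{n,\varphi^2\delta^{-2}\}}{C\ln^2n}.$$

If $W\ge2$, then $\tau\ge NW/2$, which proves the lower bound in (2.6). If $W=1$, the minimum is at most $C\ln^2n$, and the bound follows from (2.9). ∎

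The next result shows that a logarithm of $1/\delta$ in (2.6) is necessary.

**Theorem 2.6.** Assume (2.4) and $\ln^2n\le\beta\le(1-\varepsilon)n$. With probability $1-o(1)$, the pair $(E,S)$ has the following property. As $c\to1$ with this pair fixed,

$$T_{\rm MWRKO}=O(1),\qquad T_{\rm CS\text{-}MWRKO}=\Theta\Big(\ln\frac1{1-c}\Big),\qquad T_{\rm CS\text{-}MWRK}=\Theta\big((1-c)^{-2}\big).$$

The implied constants may depend on $(E,S)$.

**Proof.** Only the logarithmic lower bound remains to be proved. Implied constants below may depend on $(E,S)$, but not on $\delta$.

Start from $w$, and suppose that $\tau\le\ln(1/\delta)$, since otherwise there is nothing to prove. By (2.8), the steps that are not jumps contribute $O(\delta\sqrt\tau)$ to (2.7), and each jump contributes at most $C\kappa$. Hence there are two successive jumps $t_1<t_2\le\tau$.

Put $\zeta_t=\|P_Ze_t\|$. By Lemma 2.4(d), a maximal residual $O(\delta)$ forces $\zeta_t=O(\delta)$. Thus (2.10) gives

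$$\zeta_{t_1-1}=O(\delta),\qquad \zeta_{t_2-1}=O(\delta).$$

The step $D_{t_1}$ has length bounded below, and it is orthogonal to a bundle row. Hence $\|\alpha^{t_1}\|$ is bounded below. By Lemma 2.4(e), so is $\zeta_{t_1}$ for small $\delta$, and step $t_1+1$ is not a jump. That step has $\alpha^{t_1+1}=O(\delta)$. Applying Lemma 2.4(e) to $D_{t_1}+D_{t_1+1}$ shows that $\zeta_{t_1+1}$ is also bounded below.

Let $t_1+2\le t<t_2$. Replace bundle rows by $u$ in the triple $\nu_{t-2},\nu_{t-1},\nu_t$, and ignore signs. Adjacent members of the resulting triple are distinct.

If its first and last members coincide, then $r_t=O(\delta)$, because $e_{t-1}\perp\nu_{t-2}$. In this case $\zeta_{t-1}=O(\delta)$.

Otherwise, orthogonalize the first and last members against the middle one. Normalize the results to obtain $f,f'\in Z$. With $z=P_Ze_{t-1}$, we have

$$\langle z,f\rangle=O(\delta),\qquad P_Ze_t=z-\langle z,f'\rangle f'+O(\delta).$$

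A vector orthogonal to $f$ retains at least the fraction $|\langle f,f'\rangle|$ of its norm under projection onto $f'^\perp$. The balanced rows have densities, so all these finitely many inner products are nonzero almost surely.

In both cases, therefore,

$$\zeta_t\ge q\,\zeta_{t-1}-O(\delta)$$

for some $0<q\le1/2$ independent of $\delta$. Passing from a value bounded below to $O(\delta)$ requires $\Omega(\ln(1/\delta))$ steps. Finally, $\delta\asymp1-c$ for fixed $m$ and $d$. ∎

**Remark 2.7.** The upper bounds apply from any iterate, so $k$ halvings cost at most $k$ times as many steps.

The lower bounds in Theorem 2.5(iii) also hold for a typical start, if halving is replaced by reduction to $\sqrt\varepsilon/3$. Indeed, let $e_0$ be uniform on the unit sphere and independent of $(E,S)$. With probability $1-o(1)$, we have $\|P_{Z^\perp}e_0\|^2\ge\varepsilon/2$. Take $w$ along this projection. It satisfies Lemma 2.4(f), and only the constants in the proof change.

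**Remark 2.8.** Theorem 2.5 does not contradict [1], whose bound uses the value of $\Delta$ for the sketched rows. Here that value is almost $1$, and the bound gives about $n\eta^{-2}$ iterations. For fixed $\varphi$, estimate (2.6) replaces this by $n\min\{n,\delta^{-2}\}$ and is sharp up to logarithms.

The selection $|s_j|\ge\sqrt\lambda$ in part (i) depends only on $S$. It can therefore be made before reading $A$. Its guarantee is specific to the present matrix family.

## 3. Examples and Results

The following examples are consequences of the theorems. No numerical experiments are reported.

**Example One.** Let $n\ln^4n\le m\le n^K$ and $d=\lceil\theta d_*\rceil$, with a fixed positive $\theta\ne1$. Then (2.4) holds for large $n$, and $\varphi\to\theta^{3/2}$. Table 1 lists the results for $\delta\le1/20$. The tilde hides powers of $\ln(n/\delta)$ and constants depending on $\theta$ and $K$.

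**Table 1.** Iterations needed to halve the error.

| Method | $\theta<1$, $\delta\ge n^{-1/2}$ | $\theta<1$, $\delta<n^{-1/2}$ | $\theta>1$ |
|---|---|---|---|
| MWRKO | $O(n)$ | $O(n)$ | $O(n)$ |
| CS-MWRK | $\tilde\Theta(n\delta^{-2})$ | $\tilde\Theta(n\delta^{-2})$ | $O(n)$ |
| CS-MWRKO | $\tilde\Theta(n\delta^{-2})$ | $\tilde\Theta(n^2)$ | $O(n)$ |
| CS-MWRKO on rows with $s_j^2\ge\lambda$ | $O(n)$ | $O(n)$ | $O(n)$ |

**Example Two.** Take $m=n^5$, $d=\lceil d_*/2\rceil$ and $1-c=n^{-2}$. Then $d\asymp n^{7/3}\gg n^2$. By the count sketch embedding theorem [14], all singular values are preserved up to a factor $1+o(1)$, with probability $1-o(1)$. Nevertheless, the iteration count rises from $O(n)$ to $\Omega(n^2/\ln^3n)$.

The total work can rise as well. Take $m=n^2$, $d=\lceil d_*/2\rceil$ and $1-c=n^{-1}$, and compute each residual by a dense matrix-vector product. MWRKO halves the error in $O(n^4)$ operations. CS-MWRKO needs $\Omega(n^{13/3}/\ln^3n)$ operations in the worst case.

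**Example Three.** For $m=50000$ and $n=150$, as in Table 2 of [1], we have $d_*\approx1919\approx12.8n$. That table uses $d\ge50n$, so it does not test the range below the threshold. Its buckets contain only two to seven rows on average, and our asymptotic theorems do not predict its individual entries.

## 4. Conclusion

On the matrices with entries in $[c,1]$, and under (2.4), a count sketch can remove the protection that oblique projection gives against nearly parallel rows. When $d$ is a fixed fraction of $(2\pi mn^2)^{1/3}$ and $\delta\le1/20$, we determined the resulting iteration count up to logarithms. The loss comes from balanced buckets, which are too few to determine the solution but keep interrupting the useful oblique steps.

When $\beta\ll n$, our upper and lower bounds differ by powers of $\beta/n$. The exact count in that range, and the case of several bundles of nearly parallel rows, remain open.
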